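\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{Individual Regret in Fair Multi-Agent Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the multi-agent multi-armed bandit problem, each of $K$ arms gives a stochastic reward to each of $N$ agents, and the distribution over arms with the highest Nash social welfare can be learned with $\Ot(\sqrt T)$ regret in welfare. We ask how much an \emph{individual} agent loses along the way, relative to what that distribution would give her. For any fixed $N\ge2$, if every agent values some arm, the answer is $\tilde\Theta(K^{1/4}T^{3/4})$. No continuous, strictly increasing welfare function does better. With three or more arms, no Pareto efficient notion of fairness, however it is defined, can be learned with individual regret $o(T^{2/3})$. This exponent is also tight: we construct a Pareto efficient rule, arbitrarily close to the Nash rule, that can be learned with individual regret $\Ot(K^{1/3}T^{2/3})$.
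\end{abstract}

\section{Introduction}
In the classical stochastic bandit problem, a principal pulls one of $K$ arms in each of $T$ rounds without knowing their mean rewards. Her regret has two readings. It measures how poorly the algorithm optimized its objective, and it is also the reward that she personally gave up by having to learn. Its worst-case order is $\sqrt{KT}$~\cite{ACFS,LS}.

The two readings separate when the decision affects several people. In the multi-agent multi-armed bandit (MA-MAB) problem of Hossain, Micha, and Shah~\cite{HMS}, a pull rewards each of $N$ agents. The principal seeks the distribution over arms that maximizes the \emph{Nash social welfare}, the product of the agents' expected rewards. They show that the total loss in this product can be kept to $\Ot(\sqrt T)$, which extends the first reading. An employee affected by a company's policy, however, cares about the second. The fair distribution entitles her to a certain expected reward per round. How far behind this entitlement does she fall while the company learns? We call the largest such shortfall the \emph{individual regret}.

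An example shows that it can be much larger than the loss in welfare. Let arm~1 give two agents the mean rewards $\frac12(1,1)$, and let arm~2 give them $\frac12(1+d,1-d)$ for a small $d>0$. The Nash social welfare is maximized by always pulling arm~1. If the second agent's mean for arm~2 is raised by just $d^2$, it is maximized by always pulling arm~2. For $d$ of order $T^{-1/4}$, the principal cannot reliably tell these cases apart. A wrong guess barely affects the welfare, but it costs one agent about $d/2$ in every round, or order $T^{3/4}$ in total.

One might blame the Nash social welfare and look for another notion of fairness. So let a \emph{rule} be any map from the mean rewards to a vector of entitlements that some distribution delivers, and require only that it be Pareto efficient. \emph{Is there a rule under which every agent enjoys the $\sqrt T$ regret that she would have if she were alone? If not, what is the best possible rate?}

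\subsection{Our Results}
We determine the optimal exponent of $T$ for every $N,K\ge2$. We assume that each agent has at least one arm with mean reward at least a constant $\rho>0$. Some such assumption is necessary for the Nash rule (Proposition~\ref{prop:linear}). The table suppresses the dependence on $N$, $\rho$, and the rule, and $\Ot$ hides logarithms.

\begin{center}
\begin{tabular}{lll}
\hline
Class of rules & Every rule in the class & Some rule in the class\\
\hline
Welfare maximizers & $\Omega(K^{1/4}T^{3/4})$ (Theorem~\ref{thm:welfare}) & $\Ot(K^{1/4}T^{3/4})$ (Theorem~\ref{thm:ucb})\\
Efficient rules, $K\ge3$ & not $o(T^{2/3})$ (Theorem~\ref{thm:all}) & $\Ot(K^{1/3}T^{2/3})$ (Theorem~\ref{thm:ef})\\
Efficient rules, $K=2$ & $\Omega(\sqrt T)$ (classical) & $\Ot(\sqrt T)$ (Theorem~\ref{thm:two})\\
\hline
\end{tabular}
\end{center}

The first row covers every continuous, strictly increasing welfare function, with no smoothness, concavity, or symmetry assumed. The Nash rule attains the bound, so it is optimal in this class up to a logarithmic factor. In contrast, the utilitarian rule has linear individual regret, and so does the leximin rule when $N\ge3$.

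The second row is our main result. Its lower bound assumes nothing about the rule except efficiency. The key step is that \emph{fast learning forces an axiom}: a rule with individual regret $o(T^{2/3})$ must satisfy a form of Nash's independence of irrelevant alternatives~\cite{Nash}. We then show that this axiom is incompatible with such regret. For the upper bound, we need to select an exactly Pareto efficient point from a convex set in a nearly Lipschitz way. We do so by smoothing the Nash rule at a sequence of finer and finer scales. For any $\gamma>0$, the resulting rule can be made to give every agent her Nash entitlement to within $\gamma$.

\subsection{Related Work}
Jones, Nguyen, and Nguyen~\cite{JNN} improve the welfare regret of~\cite{HMS} to $\Ot(\sqrt{NKT}+NK)$ with an efficient algorithm, and to $\Ot(\sqrt{KT}+N^2K)$ with an inefficient one. Zhang, Vuong, and Luo~\cite{ZVL} treat the geometric mean, and recent papers consider dueling feedback~\cite{AG}, communication networks~\cite{WX}, and procedural fairness~\cite{CBL}. To our knowledge, individual regret against the Nash rule has not been determined, and no lower bound above $\sqrt T$ was known to hold for all efficient rules. Our Algorithm~\ref{alg:ucb} is the optimistic algorithm of~\cite{JNN} with simpler confidence radii (see also~\cite{AD}), and only its guarantee is new.

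Regret has been measured separately for each agent or objective against some particular benchmarks, such as a fixed fraction of her best reward~\cite{Man} or a lexicographically optimal arm~\cite{HT}. Baek and Farias~\cite{BF} use Nash bargaining to divide the cost of exploration among groups that are served in different rounds. In cooperative bandits, ``individual regret'' refers to agents who pull their own arms and agree on the best one~\cite{BLM}. The exponent $2/3$ is familiar from problems in which information must be bought with costly actions, including partial monitoring~\cite{Bar} and online fair division~\cite{PSZ}. Those lower bounds exhibit hard instances for a given objective, whereas we must locate them for an arbitrary rule.

Our proofs use several ideas from convex analysis. The square-root sensitivity of an optimizer to its feasible set is classical~\cite{Dan}. The Steiner point shows that averaging optimizers gives a Lipschitz selection from convex sets~\cite{PY}, but it is generally not efficient. Our selection combines proximal maps~\cite{Mor} with smoothing over a ball~\cite{FKM}, and certifies efficiency by an inequality of the kind in Ekeland's variational principle~\cite{Eke}.

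\section{Preliminaries}
There are $N\ge2$ agents and $K\ge2$ arms. A pull of arm $j$ gives each agent $i$ an independent reward in $[0,1]$ with unknown mean $\mu_{i,j}$. We write $\mu_j\in[0,1]^N$ for column $j$ of the matrix $\mu$. Inequalities between vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

\paragraph{Policies:} A policy is a distribution $p\in\Delta^K$ over the arms. It gives the agents the vector of expected rewards $\mu p$. The \emph{feasible set} $U(\mu)=\{\mu p:p\in\Delta^K\}$ is the convex hull of the columns of $\mu$.

\paragraph{Rules:} A rule is a map $\phi$ with $\phi(\mu)\in U(\mu)$. It is \emph{efficient} if no $y\in U(\mu)$ ever satisfies $y\ge\phi(\mu)$ and $y\ne\phi(\mu)$. It is a \emph{welfare maximizer} if $\phi(\mu)$ maximizes a fixed function $W$ over $U(\mu)$, with ties broken lexicographically, where $W$ is continuous on $[0,1]^N$ and strictly increasing in each coordinate on $(0,1]^N$.

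\paragraph{The Nash rule:} This is the welfare maximizer for $W(y)=\prod_iy_i$. Fix $\rho\in(0,1/3]$, and call an instance \emph{regular} if $\max_j\mu_{i,j}\ge\rho$ for every $i$. On a regular instance, the maximizer $u^*$ is positive and unique, and the first-order condition for $\sum_i\log y_i$ gives
\begin{equation}\label{eq:foc}
\sum_i\frac{y_i}{u^*_i}\le N\quad\text{for all }y\in U(\mu).
\end{equation}
Taking $y$ to be agent $i$'s favorite column shows that $u^*_i\ge\rho/N$.

\paragraph{Regret:} In round $t$, an algorithm chooses a policy $p^t$, pulls an arm drawn from it, and observes the arm and all $N$ rewards. Its \emph{individual regret} against $\phi$ is
\[
I^T=\max_i\sum_{t=1}^T\big(\phi_i(\mu)-(\mu p^t)_i\big).
\]
An agent who is underpaid in one round may thus be compensated in another. If $\phi(\mu)$ is efficient, then $I^T\ge0$, since otherwise the average policy would improve on it. We seek bounds on $\E[I^T]$ that hold uniformly over regular instances. If all agents but one always receive reward~$1$, then for an efficient rule this is the classical regret, so the classical $\Omega(\sqrt T)$ lower bound applies.

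\paragraph{Reward estimates:} Let $n_j^t$ be the number of pulls of arm $j$ before round $t$, let $\hat\mu^t$ be the matrix of empirical means, and let $r_j^t=\sqrt{2\log(NKt)/n_j^t}$. Suppose that the first $K$ rounds pull each arm once. For $t>K$, the event $\mathcal E^t$ that $|\hat\mu^t_{i,j}-\mu_{i,j}|\le r_j^t$ for all $i,j$ has probability at least $1-2/t^3$~\cite[Lemma~4]{HMS}. Since $n_j^t$ increases by one with conditional probability $p_j^t$, we also have
\begin{equation}\label{eq:counts}
\E\sum_{t=K+1}^T\sum_j\frac{p_j^t}{\sqrt{n_j^t}}\le2\sqrt{KT}
\qquad\text{and}\qquad
\E\sum_{t=K+1}^T\frac{p_j^t}{n_j^t}\le1+\log T\ \text{ for each }j.
\end{equation}

\section{UCB}
\begin{algorithm}[htb]
\DontPrintSemicolon
Pull each arm once\;
\For{$t=K+1,K+2,\ldots$}{
$\tilde\mu^t_{i,j}\gets\min\{1,\hat\mu^t_{i,j}+r_j^t\}$ for all $i,j$\;
$p^t\gets$ a policy maximizing $\prod_i(\tilde\mu^tp)_i$\;
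}
\caption{UCB}\label{alg:ucb}
\end{algorithm}

We start with the Nash rule. Optimism alone does not protect an agent here, because raising all the means can lower her entitlement. We bound this effect by comparing the first-order conditions of the true and the optimistic instance.

\begin{theorem}\label{thm:ucb}
On regular instances, UCB has the following individual regret against the Nash rule at every round $T$:
\[
\E[I^T]=O\big(N\rho^{-1/2}K^{1/4}T^{3/4}\log^{1/4}(NKT)\big).
\]
\end{theorem}
\begin{proof}
Fix $t>K$ and suppose that $\mathcal E^t$ holds. Let $u=\mu p^t$, $\tilde u=\tilde\mu^tp^t$, and $b^t=2\sum_jp_j^tr_j^t$, so that $u\le\tilde u\le u+b^t\one$. Since $\tilde\mu^t\ge\mu$, some point of $U(\tilde\mu^t)$ is at least $u^*$. Hence \eqref{eq:foc} for $\tilde\mu^t$ gives $\sum_iu_i^*/\tilde u_i\le N$. For $\mu$, it gives $\sum_i\tilde u_i/u_i^*\le N+N^2b^t/\rho$. Adding these inequalities,
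\[
\|\tilde u-u^*\|^2\le\sum_i\frac{(\tilde u_i-u_i^*)^2}{\tilde u_iu_i^*}=\sum_i\Big(\frac{\tilde u_i}{u_i^*}+\frac{u_i^*}{\tilde u_i}-2\Big)\le\frac{N^2b^t}{\rho}.
\]
Therefore $\max_i(u_i^*-u_i)\le\min\{1,b^t+N\sqrt{b^t/\rho}\}\le2N\sqrt{b^t/\rho}$.

By Cauchy--Schwarz and \eqref{eq:counts}, $\E\sum_{t>K}\sqrt{b^t}\le\big(4T\sqrt{2KT\log(NKT)}\big)^{1/2}$. The initial rounds contribute at most $\min\{K,T\}\le K^{1/4}T^{3/4}$, and the rounds in which $\mathcal E^t$ fails contribute $O(1)$ in expectation.
\end{proof}

\section{Explore-First}
\begin{algorithm}[htb]
\DontPrintSemicolon
\KwIn{Rule $\phi$, exploration period $L$}
Pull each arm $L$ times, and let $\hat\mu$ be the matrix of empirical means\;
In all remaining rounds, use the least-norm policy $\hat p$ with $\hat\mu\hat p=\phi(\hat\mu)$\;
\caption{Explore-First}
\end{algorithm}

Explore-First has individual regret $\Ot(T^{2/3})$ against any Lipschitz rule. The example in the introduction shows that the Nash rule is not Lipschitz. Averaging it over random perturbations would repair this, but an average of efficient points need not be efficient. We therefore alternate between averaging and moving back toward the efficient frontier, halving the scale each time.

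Fix $\gamma\in(0,1)$ and let $\beta=\rho/N$. Let $g(y)=\log y$ for $y\ge\beta$, and continue $g$ below $\beta$ by its second-order Taylor polynomial at $\beta$. On $[0,1]$, we have $1\le g'\le2/\beta$ and $g''\le-1$. Thus, on $[0,1]^N$, the function $G(y)=\sum_ig(y_i)$ satisfies
\begin{equation}\label{eq:G}
\nabla G\ge\one,\qquad\|\nabla G\|\le\Lambda:=2\sqrt N/\beta,\qquad\ip{\nabla G(x)-\nabla G(y),y-x}\ge\|y-x\|^2.
\end{equation}
For a nonempty compact convex set $U\subseteq[0,1]^N$, $\lambda>0$, and $z\in\R^N$, let
\[
M^U_\lambda(z)=\max_{y\in U}\Big(G(y)-\frac{\|y-z\|^2}{2\lambda}\Big),
\]
and let $P^U_\lambda(z)$ be the maximizer. We use two standard facts about proximal maps~\cite{Mor}: $P^U_\lambda$ is $1$-Lipschitz, and $M^U_\lambda$ is continuously differentiable with $P^U_\lambda(z)=z+\lambda\nabla M^U_\lambda(z)$.

Let $Z$ be uniform in the unit ball of $\R^N$. Starting from $x_0=0$, define
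\[
x_{k+1}=\E\big[P^U_{\lambda_k}(x_k+\sigma_kZ)\big],\qquad\text{where}\quad\lambda_k=\frac{2\sqrt N}{\gamma\,2^k},\quad\sigma_k=\frac{\gamma\lambda_k}{16(k+1)^2}.
\]
The \emph{smoothed Nash rule} is $\phi^\gamma(\mu)=\lim_kx_k$, computed for $U=U(\mu)$. It is defined for every $\mu$ and treats the agents symmetrically.

\subsection{Useful Lemmas}
We first show that the inefficiency introduced by averaging disappears in the limit.

\begin{lemma}\label{lem:efficient}
The limit exists, and $\|\phi^\gamma(\mu)-x_k\|\le8\sqrt N\,2^{-k}$. The rule $\phi^\gamma$ is efficient. On regular instances, $\|\phi^\gamma(\mu)-u^*\|\le\gamma$.
\end{lemma}
\begin{proof}
Let $y_k=P^U_{\lambda_k}(x_k)$ and $s_k=\|y_k-x_k\|/\lambda_k$. Then $\|x_{k+1}-y_k\|\le\sigma_k$, and the first-order condition at $y_k$ gives
\begin{equation}\label{eq:slope}
\ip{\nabla G(y_k),y-y_k}\le\ip{y_k-x_k,y-y_k}/\lambda_k\le s_k\|y-y_k\|\quad\text{for all }y\in U.
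\end{equation}

We claim that $s_k\le\gamma$ for all $k$. Let $y'=P^U_{\lambda_{k+1}}(y_k)$. The first-order condition at $y'$, followed by \eqref{eq:G} and \eqref{eq:slope}, gives
\[
\|y'-y_k\|^2/\lambda_{k+1}\le\ip{\nabla G(y'),y'-y_k}\le\ip{\nabla G(y_k),y'-y_k}\le s_k\|y'-y_k\|.
\]
So $\|y'-y_k\|\le\lambda_{k+1}s_k$. Also, $\|y_{k+1}-y'\|\le\|x_{k+1}-y_k\|\le\sigma_k$. By the triangle inequality,
\[
s_{k+1}\le s_k+\frac{2\sigma_k}{\lambda_{k+1}}=s_k+\frac{\gamma}{4(k+1)^2}.
\]
The claim follows because $s_0\le\sqrt N/\lambda_0=\gamma/2$ and $\pi^2/24<1/2$.

Consequently, $\|x_{k+1}-x_k\|\le2\gamma\lambda_k=4\sqrt N\,2^{-k}$. This proves convergence, at the stated rate, to a point $x\in U$. Since $y_k\to x$ as well, \eqref{eq:slope} gives
\[
\ip{\nabla G(x),y-x}\le\gamma\|y-x\|\quad\text{for all }y\in U.
\]
If $y\ge x$, the left side is at least $\|y-x\|$, which forces $y=x$. Thus $x$ is efficient.

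Finally, on a regular instance $u^*\ge\beta\one$, so \eqref{eq:foc} says that $\ip{\nabla G(u^*),x-u^*}\le0$. By \eqref{eq:G}, $\|u^*-x\|^2\le\ip{\nabla G(x),u^*-x}\le\gamma\|u^*-x\|$.
\end{proof}

Next, we show that the rule is Lipschitz up to logarithms. Because proximal maps are $1$-Lipschitz, errors from different scales only add up.

\begin{lemma}\label{lem:stable}
If all entries of $\mu$ and $\mu'$ differ by at most $\eta\in(0,1]$, then
\[
\|\phi^\gamma(\mu)-\phi^\gamma(\mu')\|\le\frac{176N^3}{\rho\gamma}\,\eta\,\lceil\log_2(2/\eta)\rceil^3.
\]
\end{lemma}
\begin{proof}
Let $U=U(\mu)$ and $U'=U(\mu')$, with iterates $x_k$ and $x_k'$. Every point of either set is within $d=\sqrt N\eta$ of the other set. Let $k^*=\lceil\log_2(2/\eta)\rceil$. Fix $k<k^*$ and write $\lambda=\lambda_k$ and $\sigma=\sigma_k$. Note that $d\le\lambda$.

\medskip\noindent\textbf{Comparing the optimal values:} Let $\|z-x_k\|\le\sigma$ and $V\in\{U,U'\}$. Since $x_k$ is within $\lambda$ of $y_k\in U$, the distance $D_0$ from $z$ to $V$ is at most $3\lambda$. Let $D=\|P^V_\lambda(z)-z\|$. Comparing $P^V_\lambda(z)$ with the point of $V$ nearest to $z$ gives $(D^2-D_0^2)/(2\lambda)\le\Lambda(D+D_0)$, so $D\le(3+2\Lambda)\lambda$. Moving $P^V_\lambda(z)$ by at most $d$ into the other set lowers the objective by at most $\Lambda d+(2Dd+d^2)/(2\lambda)\le5\Lambda d$, where we use $\Lambda\ge2$. Hence $F=M^U_\lambda-M^{U'}_\lambda$ satisfies $|F(z)|\le5\Lambda d$.

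\medskip\noindent\textbf{Comparing the iterates:} By the divergence theorem, $\E[\nabla F(x_k+\sigma Z)]=(N/\sigma)\,\E[F(x_k+\sigma S)S]$, where $S$ is uniform on the unit sphere. Since $P^U_\lambda-P^{U'}_\lambda=\lambda\nabla F$ and $P^{U'}_\lambda$ is $1$-Lipschitz,
\[
\|x_{k+1}-x'_{k+1}\|\le\|x_k-x_k'\|+\frac{\lambda N}{\sigma}\cdot5\Lambda d=\|x_k-x_k'\|+\frac{80N\Lambda d\,(k+1)^2}{\gamma}.
\]
Summing over $k<k^*$ gives $\|x_{k^*}-x'_{k^*}\|\le80N\Lambda d\,(k^*)^3/\gamma$. By Lemma~\ref{lem:efficient}, each of these two points is within $4d$ of its limit. The bound follows because $N\Lambda d=2N^3\eta/\rho$.
\end{proof}

\subsection{Analysis of Explore-First}
\begin{theorem}\label{thm:ef}
For every $\gamma\in(0,1)$, the rule $\phi^\gamma$ is efficient and is within $\gamma$ of the Nash rule on regular instances. Let $A=N^3/(\rho\gamma)$ and $L=\lceil(AT/K)^{2/3}\rceil$. On every instance, Explore-First has the following individual regret against $\phi^\gamma$:
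\[
\E[I^T]=O\big(N^2(\rho\gamma)^{-2/3}K^{1/3}T^{2/3}\log^{7/2}(NKT)\big).
\]
\end{theorem}
\begin{proof}
The first sentence is Lemma~\ref{lem:efficient}. Exploration costs at most $\min\{T,KL\}=O(A^{2/3}K^{1/3}T^{2/3})$, so we may assume $KL<T$. Let $\eta=\min\{1,\sqrt{\log(NKT)/L}\}$. By Hoeffding's inequality and the union bound, all entries of $\hat\mu$ are within $\eta$ of those of $\mu$ with probability at least $1-2/T^2$. In that case, Lemma~\ref{lem:stable} gives
\[
(\mu\hat p)_i\ge\phi_i^\gamma(\hat\mu)-\eta\ge\phi_i^\gamma(\mu)-O(A\eta\log^3T)\quad\text{for all }i.
\]
The remaining rounds therefore cost $O(TA\eta\log^3T+1)$ in expectation. Substituting $L$ completes the proof.
\end{proof}

\section{Two Arms}
With two arms, the classical rate can be recovered. For $v\in\R^N$ with positive and negative parts $v^+$ and $v^-$, let
\[
\pi(v)=\big(\|v^+\|^2,\|v^-\|^2\big)/\|v\|^2,\qquad\pi(0)=(1/2,1/2).
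\]
The \emph{quadratic rule} uses the policy $\pi(\mu_1-\mu_2)$. It is efficient: if one arm dominates the other, the rule uses only that arm, and otherwise every policy is efficient. The squares make the rule insensitive to an arm's means precisely when that arm is rarely pulled.

Our algorithm pulls each arm once. In each later round, it forms the closed ball $B^t$ of radius $\sqrt N(r_1^t+r_2^t)$ around $\hat\mu_1^t-\hat\mu_2^t$, and uses the policy in $\pi(B^t)$ that is closest to uniform.

\begin{theorem}\label{thm:two}
For $K=2$, this algorithm has $\E[I^T]=O(\sqrt{NT}\log(NT))$ against the quadratic rule on every instance.
\end{theorem}
\begin{proof}
Suppose that $\mathcal E^t$ holds, so $v=\mu_1-\mu_2\in B^t$. Write $p^t=\pi(w)$ with $w\in B^t$, and choose $j$ with $p_j^t\le1/2$. We claim that $\pi_j(v)\le2p_j^t$. This is clear if $p^t$ is uniform. Otherwise, $0\notin B^t$, so $\pi_j$ is continuous on $B^t$ and never equals $1/2$ there. It then stays below $1/2$, and $\pi_j(v)\le p_j^t$ by the choice of $p^t$.

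The map $v\mapsto(\|v^+\|,\|v^-\|)$ preserves norms and is $1$-Lipschitz. Normalizing its values gives $\|v\|\cdot|\sqrt{\pi_j(v)}-\sqrt{\pi_j(w)}|\le2\|v-w\|$, which also holds trivially if $v$ or $w$ is zero. Hence each agent's loss in round $t$ is at most
\[
\|v\|\cdot|\pi_j(v)-p_j^t|\le6\sqrt{p_j^t}\,\|v-w\|\le12\sqrt N\Big(\sqrt{p_1^t}\,r_1^t+\sqrt{p_2^t}\,r_2^t\Big).
\]
By Cauchy--Schwarz and \eqref{eq:counts}, the expected sum of the right side is $O(\sqrt{NT}\log(NT))$. The other rounds contribute $O(1)$ in expectation.
\end{proof}

\section{Lower Bounds}
In this section, algorithms may be randomized and may know $T$. In a \emph{test instance}, agents $1$ and $2$ have Bernoulli rewards with means in $(1/3,2/3)$, and all other agents always receive~$1$. Test instances are regular. We identify their columns and feasible vectors with points of the square $Q=(1/3,2/3)^2$.

\subsection{Useful Lemmas}
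The first lemma is a standard change of measure. If an algorithm cannot distinguish two instances, then a single policy must nearly honor the entitlements in both.

\begin{lemma}\label{lem:pair}
Consider two instances, with means $\mu$ and $\mu'$, on which $\phi$ is efficient. Suppose that an algorithm has $\E[I^T]\le R$ on both, where $R>0$, and let $\delta=R/T$. Let $m_j$ be the expected number of pulls of arm $j$ in the first instance, and let $\mathrm{KL}_j$ be the divergence of its reward distribution in the first instance from that in the second. If $\sum_jm_j\mathrm{KL}_j<1/2$, then some policy $p$ satisfies
\[
\mu p\ge\phi(\mu)-4\delta\one\qquad\text{and}\qquad\mu'p\ge\phi(\mu')-4\delta\one.
\]
For test instances, it suffices that $\sum_jm_j\|\mu_j-\mu_j'\|^2\le1/10$.
\end{lemma}
\begin{proof}
Consider the average policy $\frac1T\sum_tp^t$. Since $I^T\ge0$, Markov's inequality shows that it satisfies each displayed inequality with probability at least $3/4$ in the corresponding instance. The divergence between the laws of the two histories is $\sum_jm_j\mathrm{KL}_j$~\cite[Lemma~15.1]{LS}. By Pinsker's inequality, their total variation distance is less than $1/2$. So both inequalities hold together with positive probability in the first instance. For the last claim, the divergence between Bernoulli distributions with means $q,q'\in(1/3,2/3)$ is at most $(q-q')^2/(q'(1-q'))\le4.5(q-q')^2$.
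\end{proof}

This already disposes of some familiar rules and explains our regularity assumption. Recall that the leximin rule maximizes the smallest entitlement, then the second smallest, and so on.

\begin{proposition}\label{prop:linear}
On regular instances, every algorithm has worst-case individual regret $\Omega(T)$ against the utilitarian rule, and against the leximin rule if $N\ge3$. Without regularity, the same holds for the Nash rule if $N\ge3$.
\end{proposition}
\begin{proof}
Use the following pairs of Bernoulli instances. Further arms copy arm~2, and further agents always receive~$1$.
\begin{center}
\begin{tabular}{lll}
 & Arm 1 & Arm 2\\
Utilitarian & $(0.6\pm\eta,\ 0.4)$ & $(0.4,\ 0.6)$\\
Leximin & $(0.4\pm\eta,\ 0.5,\ 0.6)$ & $(0.4,\ 0.6,\ 0.5)$\\
Nash & $(1,\ 0,\ 3\eta\pm\eta)$ & $(0,\ 1,\ 3\eta\mp\eta)$
\end{tabular}
\end{center}
For fixed $T$, Lemma~\ref{lem:pair} applies once $\eta>0$ is small enough. In the first two pairs, the rule switches from arm~1 to arm~2, and the wrong arm costs some agent at least $0.1$. Hence $8\delta\ge0.1$. In the third pair, agent~1 is entitled to $1/\sqrt3$ in one instance and agent~2 is entitled to $1/\sqrt3$ in the other. Hence $8\delta\ge2/\sqrt3-1$.
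\end{proof}

For a general rule, we have to search for hard instances. Call a nondegenerate closed segment in $Q$ \emph{downward} if its slope is finite and negative. A \emph{selector} $\psi$ picks a point from each downward segment. It is \emph{consistent} if $\psi(S')=\psi(S)$ whenever $\psi(S)\in S'\subseteq S$. This is Nash's independence of irrelevant alternatives, restricted to segments. Write $S(x,s,\theta)$ for the segment from $x$ to $x+s(1,-\theta)$.

The next lemma says that a consistent selector either refuses a very favorable trade, or jumps from one end of a segment to the other under a slight rotation.

\begin{lemma}\label{lem:rotate}
Let $\psi$ be a consistent selector, $\epsilon\in(0,1)$, and $n$ a positive integer. After possibly exchanging the two agents, there are $x\in[0.4,0.6]^2$ and $s\le1/5$ for which one of the following holds.
\begin{itemize}
\item[(A)] $s\ge1/20$, and $\psi$ picks $x$ from $S(x,s,\epsilon)$.
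\item[(B)] $s\ge1/(20n)$, and there are $\epsilon\le\theta'<\theta\le1$ with $\theta-\theta'\le1/n$ such that $\psi$ picks $x$ from $S(x,s,\theta)$ but picks the other endpoint from $S(x,s,\theta')$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $x^0$ be the point picked from the segment between $(0.4,0.6)$ and $(0.6,0.4)$. By exchanging the agents, we may assume $x_1^0\le0.5$. Let $\theta_k=1-k(1-\epsilon)/n$ for $0\le k\le n$, and let $S_k(x)=S(x,0.6-x_1,\theta_k)$. We repeatedly rotate about the chosen point by setting $x^k=\psi(S_k(x^{k-1}))$, where a degenerate segment yields its only point. All these segments stay in the triangle $\{y:y_1\le0.6,\ y_2\le0.6,\ y_1+y_2\ge1\}$. By consistency, $\psi(S_k(x^k))=x^k$ for all $k$.

If $x_1^n\le0.55$, then (A) holds with $x=x^n$ and $s=0.6-x_1^n$. Otherwise, $s=x_1^k-x_1^{k-1}\ge1/(20n)$ for some $k$. Let $x=x^{k-1}$, $\theta=\theta_{k-1}$, and $\theta'=\theta_k$. Shrinking $S_{k-1}(x)$ to $S(x,s,\theta)$ preserves the choice $x$, and shrinking $S_k(x)$ to $S(x,s,\theta')$ preserves the choice $x^k$. This is (B).
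\end{proof}

\subsection{Welfare Maximizers}
\begin{theorem}\label{thm:welfare}
For every welfare maximizer, there is a constant $c>0$, depending only on $W$, such that for all $T\ge K\ge2$, every algorithm has $\E[I^T]\ge cK^{1/4}T^{3/4}$ on some test instance.
\end{theorem}
\begin{proof}
Maximizing $W$ over a segment defines a consistent selector $\psi$. The difference $W(x+(s,0))-W(x)$ has a positive minimum over $x\in[0.4,0.6]^2$ and $s\in[1/20,1/5]$, and likewise with the agents exchanged. By uniform continuity, there is an $\epsilon\in(0,1)$, depending only on $W$, for which case (A) of Lemma~\ref{lem:rotate} is impossible. Let $h=\sqrt{(K-1)/(10T)}$ and $n=\lceil h^{-1/2}\rceil$, and take $x,s,\theta,\theta'$ from case (B).

Let $L=\lceil s/(nh)\rceil$, and let $y^0,\dots,y^L$ be equally spaced from $x+s(1,-\theta)$ to $x+s(1,-\theta')$. Each step raises the second coordinate by at most $h$ and leaves the first unchanged. Let $z^l=\psi([x,y^l])$, so that $z_1^L-z_1^0=s$.

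Suppose that $R>0$ bounds the expected regret on all test instances, and let $\delta=R/T$. Fix $l<L$. Let $\mu$ have arm~1 at $x$ and all other arms at $y^l$, so $\phi(\mu)=z^l$. Some arm $j\ge2$ has $m_j\le T/(K-1)$. Move this arm to $y^{l+1}$ to obtain $\mu'$. All efficient points of $U(\mu')$ lie on $[x,y^{l+1}]$, so $\phi(\mu')=z^{l+1}$. Since $m_jh^2\le1/10$, Lemma~\ref{lem:pair} gives a policy $p$ with
\[
(\mu p)_1=(\mu'p)_1\ge z_1^{l+1}-4\delta\qquad\text{and}\qquad(\mu p)_2\ge z_2^l-4\delta.
\]
Both $\mu p$ and $z^l$ lie on a segment of slope at most $-\epsilon$, so the second inequality implies $(\mu p)_1\le z_1^l+4\delta/\epsilon$. Hence $z_1^{l+1}-z_1^l\le8\delta/\epsilon$. Summing over $l$ gives $s\le8\delta L/\epsilon$, and thus
\[
\frac{\epsilon}{8\delta}\le\frac Ls\le20n+\frac1{nh}\le\frac{41}{\sqrt h}.
\]
That is, $R\ge\epsilon T\sqrt h/328=\Omega(\epsilon K^{1/4}T^{3/4})$.
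\end{proof}

\subsection{Efficient Rules}
An arbitrary rule need not be consistent. Its choice may depend on arms that it does not use, and even on how the arms are numbered. However, an algorithm with low regret can rarely afford to pull an unused arm. We show that regret $o(T^{2/3})$ leaves so little information about such an arm that the rule must ignore it altogether.

Let $K\ge3$. For $a,b,c\in Q$, let $(a,b,c)$ denote the test instance with arm~1 at $a$, arm~2 at $c$, and all other arms at $b$. The \emph{midpoint instance} of a downward segment $[a,c]$ with $a_1<c_1$ is $(a,\frac{a+c}2,c)$.

\begin{lemma}\label{lem:iia}
Let $K\ge3$ and let $\phi$ be efficient. Suppose that for each $T$, some algorithm has $\E[I^T]\le R_T$ on all test instances, where $1\le R_T=o(T^{2/3})$. Then applying $\phi$ to midpoint instances defines a consistent selector $\psi$.
\end{lemma}
\begin{proof}
Let $\delta_T=R_T/T$, and note that $\delta_T\sqrt{R_T}\to0$. Let $\mathcal G$ be the open set of instances $(a,b,c)$ with $a_1<b_1<c_1$ and $a_2>b_2>c_2$.

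\medskip\noindent\textbf{The rule is continuous on $\mathcal G$:} Fix a compact subset of $\mathcal G$. For $\mu$ in this subset, $\phi(\mu)$ lies on an edge of the upper boundary of $U(\mu)$. The normal $w$ of that edge, scaled so that $w_1+w_2=1$, has both coordinates at least some $\kappa>0$ that depends only on the subset. Every $y\in U(\mu)$ satisfies $\ip{w,y-\phi(\mu)}\le0$. So if $y\ge\phi(\mu)-4\delta_T\one$, then also $y\le\phi(\mu)+4\delta_T(1/\kappa-1)\one$. It follows that whenever Lemma~\ref{lem:pair} supplies a policy $p$ for two instances in the subset,
\begin{equation}\label{eq:move}
\|\phi(\mu)-\phi(\mu')\|_\infty\le4\delta_T/\kappa+\|(\mu-\mu')p\|.
\end{equation}
The lemma applies if all columns differ by at most $1/\sqrt{10T}$. The right side is then at most $4\delta_T/\kappa+1/\sqrt{10T}$, which tends to zero. This proves continuity.

\medskip\noindent\textbf{Unused arms do not matter:} Fix a line $\ell$ of negative slope. Consider a compact straight path in $\mathcal G$ along which two of the three points stay fixed on $\ell$, the third moves parallel to $\ell$ and strictly below it, and the value of $\phi$ stays on $\ell$. We claim that $\phi$ is constant along the path.

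Let $w$ be the normal of $\ell$, scaled as before. The gap $\ip{w,\phi(\mu)-\mu_j}$ is zero for the fixed arms and equals a constant $\Delta>0$ for the moving arms. Since $I^T$ is at least the $w$-weighted average of the two agents' regrets, the moving arms are pulled at most $R_T/\Delta$ times in total, in expectation. Divide the path into $L=\lceil\sqrt{10R_T/\Delta}\rceil$ equal steps. In each step, the moving point travels at most $1/L$, so Lemma~\ref{lem:pair} applies. Its policy $p$ has $\ip{w,\phi(\mu)-\mu p}\le4\delta_T$, and therefore puts mass at most $4\delta_T/\Delta$ on the moving arms. By \eqref{eq:move}, the values of $\phi$ at the two ends of the path differ by at most
\[
L\big(4\delta_T/\kappa+4\delta_T/\Delta\big)=O\big(\delta_T\sqrt{R_T}\big).
\]
The rule and the path do not depend on $T$, so these values are equal. The same applies to every subpath, which proves the claim.

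\medskip\noindent\textbf{Moving the middle point:} Order the points of $\ell\cap Q$ by their first coordinate, and fix $a<c$ among them. Let $b$ range over a compact interval strictly between $a$ and $c$. For small $\eta>0$, the instances $(a,b-(0,\eta),c)$ lie in $\mathcal G$, and their efficient points lie on $\ell$. By the claim, $\phi$ is constant on them. Letting $\eta\to0$ and using continuity, we obtain
\[
\phi(a,b,c)=\psi([a,c])\quad\text{whenever }a<b<c\text{ lie on }\ell.
\]

\medskip\noindent\textbf{Moving an endpoint:} Let $x=\psi([a,c])$ and $x<c'<c$. Choose $b$ with $x<b<c'$, and let
\[
J=\{z\in[c',c]:\phi(a,b,z)=x\}.
\]
This set contains $c$ and is closed. To see that it is also open in $[c',c]$, take $z_0\in J$. By continuity, for all $z$ in a small interval around $z_0$ and all small $\eta>0$, the point $\phi(a,b,z-(0,\eta))$ has first coordinate less than $b_1$. Being efficient, it lies on $[a,b]\subseteq\ell$. By the claim, it does not depend on $z$ in that interval. Letting $\eta\to0$ shows that the interval lies in $J$.

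Hence $J=[c',c]$, and $\psi([a,c'])=\phi(a,b,c')=x$. By continuity, this extends to $c'=x$ when $a<x$. The same argument applies to the left endpoint, with $b$ chosen to the left of $x$. Shrinking one end and then the other proves consistency.
\end{proof}

It remains to show that both cases of Lemma~\ref{lem:rotate} are expensive.

\begin{theorem}\label{thm:all}
Let $N\ge2$ and $K\ge3$. For every efficient rule, no algorithm, even one that knows the horizon, has $\E[I^T]=o(T^{2/3})$ uniformly over test instances.
\end{theorem}
\begin{proof}
Suppose otherwise, and take $R_T$, $\delta_T$, and the consistent selector $\psi$ from Lemma~\ref{lem:iia}. In the midpoint instance of $S(x,s,\theta)$, arm $j$ lies at $x+\tau_js(1,-\theta)$, where $\tau_j\in\{0,\frac12,1\}$. For a policy $p$, write $\tau=\sum_jp_j\tau_j$.

\medskip\noindent\textbf{Case (A) holds for every $\epsilon$:} Fix $\epsilon\in(0,1)$, and apply Lemma~\ref{lem:rotate} with $n=\lceil\sqrt{2R_T/\epsilon}\rceil$. Suppose that (B) holds, and let $\mu$ and $\mu'$ be the midpoint instances for $\theta$ and $\theta'$. Since $\phi(\mu)=x$, agent~2's expected regret in $\mu$ is $s\theta\sum_jm_j\tau_j\le R_T$. Hence
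\[
\sum_jm_j\|\mu_j-\mu_j'\|^2\le\frac{s^2}{n^2}\sum_jm_j\tau_j\le\frac{sR_T}{\epsilon n^2}\le\frac1{10}.
\]
The policy from Lemma~\ref{lem:pair} satisfies $s\theta\tau\le4\delta_T$ (agent~2 in $\mu$) and $s(1-\tau)\le4\delta_T$ (agent~1 in $\mu'$). So $s\epsilon\le8\delta_T$, and $\epsilon\le160n\delta_T$. For fixed $\epsilon$, the right side tends to zero as $T\to\infty$. Taking $T$ large excludes (B), so (A) holds.

\medskip\noindent\textbf{Case (A) forces large regret:} Now fix any $T$, and take $x$ and $s$ from case (A) with $\epsilon=1/\sqrt{2R_T}$. Let $\mu'$ be the midpoint instance of $S(x,s,\epsilon)$, so $\phi(\mu')=x$. Obtain $\mu$ by lowering all of agent~2's means to $x_2-s\epsilon$. Efficiency forces $\phi(\mu)=x+s(1,-\epsilon)$. Thus agent~1's expected regret in $\mu$ is $s\sum_jm_j(1-\tau_j)\le R_T$, and
\[
\sum_jm_j\|\mu_j-\mu_j'\|^2\le s^2\epsilon^2\sum_jm_j(1-\tau_j)\le s\epsilon^2R_T\le\frac1{10}.
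\]
The policy from Lemma~\ref{lem:pair} satisfies $s(1-\tau)\le4\delta_T$ (agent~1 in $\mu$) and $s\epsilon\tau\le4\delta_T$ (agent~2 in $\mu'$). So $s\epsilon\le8\delta_T$. Since $s\ge1/20$, this gives $R_T^{3/2}\ge T/(160\sqrt2)$ for every $T$, contradicting $R_T=o(T^{2/3})$.
\end{proof}

\section{Discussion}
With at least two agents and three arms, the best exponent for individual regret is $3/4$ if entitlements come from a welfare function, and $2/3$ if they need only be efficient. Several questions remain.

\emph{Sharper bounds.} Theorem~\ref{thm:all} gives regret of order $T^{2/3}$ along infinitely many horizons, with a constant that may depend on the rule. We do not know whether $\Omega(K^{1/3}T^{2/3})$ holds at every horizon. We have not optimized the logarithmic factors or the dependence on $N$.

\emph{Inefficient promises.} Suppose that Algorithm~\ref{alg:ucb} maximizes the minimum reward instead of the product. On the event $\mathcal E^t$, every agent then receives at least $\max_p\min_i(\mu p)_i-b^t$ in round $t$. The egalitarian value can therefore be promised to everyone with regret $\Ot(\sqrt{KT})$. By Theorem~\ref{thm:all}, this rate is lost under every way of also promising the remaining surplus. Which weakly efficient promises admit it?

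\emph{Further axioms.} The smoothed Nash rule is efficient and symmetric, but we do not show that it retains the Nash rule's scale invariance or its membership in the core. Can a rule with these properties attain the exponent $2/3$?

\emph{Averaging over runs.} We take the maximum over agents inside the expectation, so an agent who is shortchanged in one run is not compensated by a different run. Our upper bounds remain valid if the maximum is moved outside. The proofs of Theorems~\ref{thm:welfare} and~\ref{thm:all} do not, and the best exponent for that weaker notion is open.

\end{document}
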